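# On the Minimax Regret of Online Learning of Multi-Round Quantum Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum comb describes a process with memory that exchanges $r$ rounds of quantum messages with an experimenter. We study online prediction of the outcomes of adversarially chosen experiments on such a process. For messages of dimension $d$, the best known regret over $T$ episodes was $\mathcal O(d^{2r}\sqrt{rT\ln d})$. We show that the minimax regret is $\Theta(\min\{T,\sqrt{d^{2r-1}T\ln d}\})$, with constants independent of $r$. If the experimenter keeps only an $m$-dimensional quantum memory between rounds, where $m\le d$, then $d^{2r-1}$ becomes $d^rm^{r-1}$. The upper bounds come from a noncommutative version of the dilated entropy used in extensive-form games, which we prove strongly convex in the strategy norm. The lower bounds come from superdense coding. For qubit registers of unequal sizes, the rate is given by a minimum-cut formula. It is tight up to a universal constant when the last output is the largest, and up to a factor $\mathcal O(1+\sqrt{\log\log b})$ in general, where $b$ is the largest output dimension.

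## 1 Introduction

Online learning asks for predictions of a quantum system's behavior on experiments chosen by an adversary. For a $d$-dimensional state, Aaronson et al. (2018) obtained the optimal regret $\mathcal O(\sqrt{T\ln d})$. Many quantum systems, however, are interactive: they receive an input, return an output, and keep a memory that affects later rounds. Examples include devices with correlated noise and parties in quantum protocols. Such systems are described by *quantum combs*, also called quantum strategies (Gutoski and Watrous, 2007; Chiribella et al., 2009).

Two works began the study of online learning for these objects. Bansal et al. (2024) proved regret $\mathcal O(d^{2r}\sqrt{rT\ln d})$ for $r$ rounds of $d$-dimensional messages. This is roughly what a count of the $d^{4r}$ parameters suggests. Raza et al. (2024) proved a lower bound for channels by embedding a classical lookup table, a construction that gives $\Omega(\sqrt{d^rT})$ for $r$ rounds. The number of episodes needed to learn a comb was thus known to lie between about $d^r$ and $d^{4r}$. This paper addresses the following question:

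> *What is the minimax regret for learning a multi-round quantum process?*

| Reference | Setting | $\mathrm{Regret}^2/T$ |
|---|---|---|
| Bansal et al. (2024) | $r=1$ | $\mathcal O(d^2\ln d)$ |
| Sarkar (2026) | $r=1$, tests without ancilla | $\mathcal O(d\ln d)$ |
| Bansal et al. (2024) | any $r$ | $\mathcal O(r\,d^{4r}\ln d)$ |
| Lookup tables, as in Raza et al. (2024) | any $r$ | $\Omega(d^r)$ |
| **This paper** | any $r$ | $\Theta(d^{2r-1}\ln d)$ |
| **This paper** | any $r$, test memory $m\le d$ | $\Theta(d^rm^{r-1}\ln d)$ |

*Table 1: Bounds for messages of dimension $d$ and large $T$.*

Our starting point is an idea of Fan, Kroer, and Farina (2024) for classical extensive-form games. They measure a strategy perturbation by its largest effect against any environment. They then show that the curvature of the dilated entropy controls this effect for all environments at once. A comb is the noncommutative analogue of a sequence-form strategy, with the experimenter as its environment.

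Two steps of their proof fail for combs. First, they split the regularizer into a part weighted by the environment and a convex remainder, which uses commutativity. Second, they use that the environment's reach probabilities are at most one, whereas the corresponding quantum operators can have eigenvalue $d^{r-1}$. We replace the first step by an orthogonal decomposition of the Hessian. The second failure turns out to reflect a real cost of learning. Our contributions are the following:

- We introduce the **dilated von Neumann entropy** (DilVN), a weighted sum of negative conditional entropies, and prove that it is strongly convex in the strategy norm. This gives regret and mistake bounds for all message dimensions (Theorems 5.4 and 5.5).
- We prove matching lower bounds. They determine the minimax regret up to a factor of $20$ for all $d$, $r$, $m$ and $T$ (Theorem 6.3), and extend to unequal dimensions (Theorem 6.4).
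- We show that, for equal dimensions, DilVN has the optimal ratio of range to strong convexity modulus, up to a constant. The ordinary von Neumann entropy is worse by a factor of order $r$ (Proposition 6.6).

## 2 Related Works

**Online Learning of Quantum Objects.** Aaronson (2007) showed that states are learnable from $\mathcal O(\log d)$ examples at constant accuracy, and observed that this fails for processes. Cheng et al. (2016) showed that the fat-shattering dimension of two-outcome measurements is linear in $d$. Bansal et al. (2024) analyzed follow-the-regularized-leader with the von Neumann entropy on general sets of positive operators, using the trace norm. Raza et al. (2024) obtained much smaller bounds for structured classes, such as processes of bounded gate complexity.

The closest result is due to Sarkar (2026), who works on swap regret. A second-moment estimate there gives regret $\mathcal O(\sqrt{dT\ln d})$ for channels tested without an ancilla. For $r=1$, our results add only entangled tests and the sharp rate for unequal dimensions. Our main contribution concerns $r\ge2$. Wang (2026) studies processes with bounded internal memory, and uses the bound of Bansal et al. for general strategies. Zonnios and Binder (2026) study discrimination of processes with bounded coherent memory.

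**Dilated Regularizers and Quantum Metrics.** Dilated regularizers were introduced by Hoda et al. (2010), and our plan of analysis follows Fan et al. (2024). The strategy norm is due to Chiribella et al. (2008) and Gutoski (2012). Expressing the Hessian of entropy through left and right multiplication operators is a standard technique (Lesniewski and Ruskai, 1999). Gao et al. (2024) relate the decrease of this Hessian under a channel to recoverability. Our lower bounds use superdense coding (Bennett and Wiesner, 1992).

## 3 Preliminaries

**General Notation.** All spaces are finite-dimensional. We write $\langle A,B\rangle=\operatorname{Tr}(A^*B)$, and use $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The *range* of a function is its maximum minus its minimum. The logarithm $\log$ has base $2$.

**Quantum Combs.** In round $k\in\{1,\dots,r\}$, the process receives a register $X_k$ of dimension $a_k$ and returns a register $Y_k$ of dimension $b_k$. Let
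$$Z_k=X_1\otimes Y_1\otimes\cdots\otimes X_k\otimes Y_k,\qquad A_k=a_1\cdots a_k,\qquad B_k=b_1\cdots b_k,$$
with $Z_0=\mathbb C$ and $A_0=B_0=1$. Rounds separated by a trivial register can be merged, and a last round with trivial output can be dropped. We therefore assume the following throughout.

**Assumption 3.1.** *We have $b_k\ge2$ for all $k$, and $a_k\ge2$ for $k\ge2$.*

A *comb* is an operator $Q=Q_r$ for which there are $Q_k\succeq0$ on $Z_k$ with
$$Q_0=1,\qquad \operatorname{Tr}_{Y_k}Q_k=Q_{k-1}\otimes I_{X_k}.\tag{1}$$
Combs are exactly the Choi operators of $r$-round processes with arbitrary memory (Gutoski and Watrous, 2007). They form a compact convex set $\mathcal Q$, which contains the positive definite comb $Q^\circ=I/B_r$. Each $Q_k$ is linear in $Q$, has trace $A_k$, and is positive definite whenever $Q$ is. Channels are the case $r=1$.

**Testers and Tests.** A *tester* is a sequence $R$ of operators $R_k\succeq0$ on $Z_{k-1}\otimes X_k$ with
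$$\operatorname{Tr}_{X_k}R_k=\hat R_{k-1},\qquad\text{where }\hat R_0=1,\quad \hat R_k=R_k\otimes I_{Y_k}.\tag{2}$$
We abbreviate $\hat R=\hat R_r$. Consider an experimenter who interacts once with the process and then accepts or rejects. By Gutoski and Watrous (2007), the acceptance probability is $\langle E,Q\rangle$ for an operator $0\preceq E\preceq\hat R$. Here $R$ is a tester, and $R_k$ is the transposed Choi operator of the experimenter's channel from $Y_1\cdots Y_{k-1}$ to $X_1\cdots X_k$. We call $E$ a *test*.

A test has *memory $m$* if its experimenter obeys the following restriction for each $k<r$. At some moment between receiving $Y_k$ and sending $X_{k+1}$, it holds only a classical record and a quantum register of dimension $m$. The value $m=\infty$ means no restriction.

**Online Learning.** In episode $t$, the learner chooses $Q^t\in\mathcal Q$. The adversary reveals a test $E^t$ and a convex $1$-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$. The regret is
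$$\mathrm{Regret}(T)=\sum_{t=1}^T\ell_t(\langle E^t,Q^t\rangle)-\min_{Q\in\mathcal Q}\sum_{t=1}^T\ell_t(\langle E^t,Q\rangle),$$
which is always at most $T$. We denote its minimax expected value by $\mathrm{Regret}^\star(T)$. Our learner is deterministic. Our regret lower bounds also hold for randomized learners that see $E^t$ first and predict any number in $[0,1]$.

**Regularized Leader Methods.** Follow-the-regularized-leader (FTRL) with regularizer $\varphi$ and learning rate $\eta$ plays
$$Q^t=\operatorname*{argmin}_{Q\in\mathcal Q}\Big\{\eta\sum_{s<t}\langle G^s,Q\rangle+\varphi(Q)\Big\}.$$

**Theorem 3.2** (e.g., Orabona, 2019). *Let $\varphi$ be continuous on $\mathcal Q$, with range at most $D$, and $1$-strongly convex with respect to a norm whose dual is $\|\cdot\|_*$. Then for every $Q\in\mathcal Q$,*
$$\sum_{t=1}^T\langle G^t,Q^t-Q\rangle\le\frac D\eta+\frac\eta2\sum_{t=1}^T\|G^t\|_*^2 .$$

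## 4 Primal-Dual Strategy Norms

Fix a *profile* $\kappa\in[1,\infty)^r$. Let $\mathcal R_\kappa$ be the set of testers with $\|R_k\|_{\rm op}\le\kappa_k$ for all $k$. For Hermitian operators on $Z_r$, define
$$\mathcal G_\kappa=\{G:\ -\hat R\preceq G\preceq\hat R\text{ for some }R\in\mathcal R_\kappa\},\qquad \|\Delta\|_\kappa=\max_{G\in\mathcal G_\kappa}\langle G,\Delta\rangle .$$
The set $\mathcal G_\kappa$ is compact, convex and symmetric. It has nonempty interior, because $R_k=I/A_k$ defines a tester in $\mathcal R_\kappa$. Hence $\|\cdot\|_\kappa$ is a norm, and $\mathcal G_\kappa$ is the unit ball of its dual. When $\mathcal R_\kappa$ contains all testers, this is the strategy norm. It takes the place of the treeplex $\ell_1$ norm of Fan et al. (2024).

The first lemma shows that an operator acting on the first $k$ rounds sees only the first $k$ rounds of the interaction. Proofs for this section are in Appendix A.

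**Lemma 4.1.** *Let $Q$ be a comb, $R$ a tester, and $M$ any operator on $Z_k$, where $0\le k\le r$. Let $\hat M=M\otimes I$ be its extension to $Z_r$. Then*
$$\operatorname{Tr}(\hat R\,\hat MQ\hat M^*)=\operatorname{Tr}(\hat R_k\,MQ_kM^*).$$
*In particular, $\langle\hat R,Q\rangle=1$.*

The next two lemmas identify the profiles that we need.

**Lemma 4.2.** *Every tester satisfies $\|R_k\|_{\rm op}\le\kappa_k^\star$, where*
$$\kappa^\star_k=\min_{1\le j\le k}\ (b_1\cdots b_{j-1})(a_{j+1}\cdots a_k).$$

**Lemma 4.3.** *The tester of a test with memory $m$ satisfies $\|R_k\|_{\rm op}\le m^{k-1}$.*

The number $\log\kappa_k^\star$ is the capacity of a minimum cut. It measures how many qubits the experimenter can receive from the process and send back by round $k$.

## 5 Metric Properties of the DilVN Regularizer and Regret Upper Bounds

For each round, define
$$\varphi_k(Q)=\operatorname{Tr}(Q_k\ln Q_k)-a_k\operatorname{Tr}(Q_{k-1}\ln Q_{k-1}).$$
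For diagonal $Q$, this is the $k$-th layer of the classical dilated entropy. Given a profile $\kappa$, set
$$c_k=A_k\kappa_k\ln b_k,\qquad \Gamma=\sum_{k=1}^r\sqrt{c_k},\qquad w_k=\frac{\kappa_k\Gamma}{\sqrt{c_k}}.\tag{3}$$
The *DilVN regularizer* is $\varphi=\sum_kw_k\varphi_k$.

The following lemma is the main step. Its proof writes a perturbation as a sum of $r$ pieces, the $k$-th of which is generated by an operator on $Z_k$. The Hessian of $\varphi_k$ is an average of squared lengths of such operators, and Lemma 4.1 bounds their effect on any test. Proofs for this section are in Appendix B.

**Lemma 5.1.** *Let $Q$ be a positive definite comb and $\Delta$ a difference of two combs. Put $H_k=\frac{d^2}{ds^2}\varphi_k(Q+s\Delta)\big|_{s=0}$. Then $H_k\ge0$ for all $k$, and*
$$\|\Delta\|_\kappa\le\sum_{k=1}^r\sqrt{\kappa_kH_k}.$$

The weights in (3) turn this inequality into the two properties required by FTRL.

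**Lemma 5.2.** *DilVN is $1$-strongly convex on $\mathcal Q$ with respect to $\|\cdot\|_\kappa$.*

**Lemma 5.3.** *The range of DilVN on $\mathcal Q$ is at most $2\Gamma^2$.*

### 5.1 Results on Regret Minimization

We run FTRL on $G^t=g_tE^t$, where $g_t\in[-1,1]$ is a subgradient of $\ell_t$ at $\langle E^t,Q^t\rangle$.

**Theorem 5.4.** *Suppose that every test has a tester in $\mathcal R_\kappa$. FTRL with DilVN and $\eta=4\Gamma/\sqrt T$ satisfies*
$$\mathrm{Regret}(T)\le\Gamma\sqrt T=\sum_{k=1}^r\sqrt{A_k\kappa_k\,T\ln b_k}.$$
*The choice $\kappa=\kappa^\star$ covers all tests.*

This also extends Nayak's (1999) bound on random access codes to processes, up to a constant. Suppose that $n$ bits can be encoded in a comb so that each is recovered by a fixed test with probability at least $\frac12+\varepsilon$. Presenting these tests with random labels and absolute loss forces expected regret $\varepsilon n$ in $n$ episodes. Hence $n\le\Gamma^2/\varepsilon^2$.

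### 5.2 Results on Mistake-Bounded Learning

In the realizable model there is an unknown comb $Q^\star$. After predicting, the learner receives a number $y_t$ with $|y_t-\langle E^t,Q^\star\rangle|\le\varepsilon/3$. A *mistake* is a prediction that differs from $\langle E^t,Q^\star\rangle$ by more than $\varepsilon$. The reduction used by Aaronson et al. (2018) for states gives the following.

**Theorem 5.5.** *Suppose that every test has a tester in $\mathcal R_\kappa$. There is a learner that makes at most $9\Gamma^2/\varepsilon^2$ mistakes.*

## 6 Lower Bounds for Learning Combs and Optimality of DilVN

We say that $n$ tests $E_1,\dots,E_n$ are *shattered* if, for every $z\in\{0,1\}^n$, some comb $Q$ has $\langle E_i,Q\rangle=z_i$ for all $i$. We construct such tests by letting the comb store a lookup table. In early rounds, the comb hands out halves of entangled pairs. The experimenter uses them for superdense coding, and so can name more table entries than the input dimensions alone would allow. Proofs for this section are in Appendix C.

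For equal dimensions and for general dimensions, respectively, define
$$C_{d,m}=d^r\min\{m,d\}^{r-1}\ln d,\qquad C=\sum_{k=1}^rA_k\kappa_k^\star\ln b_k .$$

**Lemma 6.1.**

1. *If all $a_k$ and $b_k$ equal $d$, then at least $C_{d,m}/(2\ln2)$ tests with memory $m$ are shattered.*
2. *If $r=1$, or if all $a_k$ and $b_k$ are powers of one integer, then at least $C/5$ tests are shattered.*

**Lemma 6.2.** *If $n$ of the allowed tests are shattered, then $\mathrm{Regret}^\star(T)\ge\frac14\min\{T,\sqrt{nT}\}$.*

Together with Theorem 5.4, these lemmas give the two main results.

**Theorem 6.3.** *Let all $a_k$ and $b_k$ equal $d\ge2$, and allow tests with memory $m\in\{1,2,\dots,\infty\}$. For all $r$ and $T$,*
$$\tfrac15\min\big\{T,\sqrt{C_{d,m}T}\big\}\le\mathrm{Regret}^\star(T)\le\min\big\{T,4\sqrt{C_{d,m}T}\big\}.$$

**Theorem 6.4.** *Suppose that $r=1$, or that all $a_k$ and $b_k$ are powers of one integer. Allow all tests, and let $h=\lceil\log_4\max_k(\ln b_k/\ln b_r)\rceil$. For all $T$,*
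$$\tfrac19\min\big\{T,\sqrt{CT}\big\}\le\mathrm{Regret}^\star(T)\le\min\big\{T,(2+\sqrt h)\sqrt{CT}\big\}.$$

We have $h=0$ when the last output is the largest. In particular, channels from dimension $a$ to dimension $b$ have minimax regret $\Theta(\min\{T,\sqrt{aT\ln b}\})$. The mistake bound is also tight, including its dependence on $\varepsilon$, when $\varepsilon$ is not too small.

**Theorem 6.5.** *There is a universal $\gamma>0$ such that, in the setting of Theorem 6.3, the optimal mistake bound is $\Theta(C_{d,m}/\varepsilon^2)$ whenever $d^{-\gamma}\le\varepsilon\le1/8$.*

Finally, we compare regularizers. Suppose that a continuous regularizer has range $D$ and is $\mu$-strongly convex in the strategy norm. The proof of Theorem 5.4 then gives regret $\sqrt{DT/(2\mu)}$. In the setting of Theorem 6.4, this forces $D/\mu\ge C/41$, while DilVN achieves $D/\mu\le2(2+\sqrt h)^2C$. For equal dimensions, both bounds are $\Theta(d^{2r-1}\ln d)$. The regularizer used in earlier work does not attain this ratio.

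**Proposition 6.6.** *Let all $a_k$ and $b_k$ equal $d$. In the strategy norm, the regularizer $\operatorname{Tr}(Q\ln Q)$ has $D/\mu\ge r\,d^{2r-1}\ln d$.*

## 7 Conclusion, Limitations, and Open Questions

We determined the minimax regret of learning an $r$-round quantum process with $d$-dimensional messages. At constant accuracy, $\Theta(d^r\ln d)$ episodes are needed when the experimenter has no quantum memory between rounds, and $\Theta(d^{2r-1}\ln d)$ when the memory is unrestricted. Superdense coding accounts for the whole difference.

Two gaps remain for unequal dimensions. The multi-round lower bound assumes that all dimensions are powers of one integer, as they are for qubit registers. Also, the factor $2+\sqrt h$ is unbounded when an early output has far more qubits than the last one. This factor arises because Lemma 5.1 adds the contributions of the rounds linearly, and we do not know whether it can be removed from the regret.

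Our bounds are information-theoretic. Each FTRL step is a convex program over matrices of dimension $A_rB_r$, and we know of no closed form like the one for the classical dilated entropy. Moreover, each test runs the process once. The optimal regret for tests that call the same channel several times is not determined by our results.

## A Proof of Strategy Norm Properties

### A.1 Proof of Lemma 4.1

For $l\ge k$, let $M^{(l)}$ be the extension of $M$ to $Z_l$ by the identity, and let $P_l=M^{(l)}Q_lM^{(l)*}$. If $l>k$, then $M^{(l)}$ acts trivially on $X_l\otimes Y_l$, so (1) gives $\operatorname{Tr}_{Y_l}P_l=P_{l-1}\otimes I_{X_l}$. Using (2),
$$\operatorname{Tr}(\hat R_lP_l)=\operatorname{Tr}\big(R_l(P_{l-1}\otimes I_{X_l})\big)=\operatorname{Tr}(\hat R_{l-1}P_{l-1}).$$
Apply this for $l=r,\dots,k+1$. The case $k=0$ and $M=1$ gives $\langle\hat R,Q\rangle=1$. ∎

### A.2 Proof of Lemma 4.2

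Let $P\succeq0$ act on $W\otimes X$, where $\dim X=a$. The average of the conjugates of $P$ by the $a^2$ Weyl operators on $X$ is $(\operatorname{Tr}_XP)\otimes I/a$. All conjugates are positive semidefinite and one equals $P$. Hence $P\preceq a(\operatorname{Tr}_XP)\otimes I$.

With (2), this gives $\|R_l\|_{\rm op}\le a_l\|R_{l-1}\|_{\rm op}$ for $l\ge2$. Taking traces in (2) gives $\|R_j\|_{\rm op}\le\operatorname{Tr}R_j=B_{j-1}$. Therefore $\|R_k\|_{\rm op}\le B_{j-1}a_{j+1}\cdots a_k$ for every $j\le k$. ∎

### A.3 Proof of Lemma 4.3

Let $\mathcal D$ be the completely dephasing channel on $\mathbb C^m$. It is the average of $m$ unitary conjugations, one of which is the identity, so $m\mathcal D-\mathrm{id}$ is completely positive.

Modify the experimenter by applying $\mathcal D$ to its $m$-dimensional register between every two rounds, and call the resulting tester $R'$. The operator $R_k'$ is multilinear in the first $k-1$ inserted maps, and is positive semidefinite whenever these maps are completely positive. Expanding $m\mathcal D=\mathrm{id}+(m\mathcal D-\mathrm{id})$ in each position gives $R_k\preceq m^{k-1}R_k'$.

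After round $l$, the modified experimenter keeps only a classical record $s_l$, with $s_0$ trivial. Given $s_{l-1}$, round $l$ is a one-round experiment with outcome $s_l$. It is described by operators $F_{s_l|s_{l-1}}\succeq0$ on $X_l\otimes Y_l$ and a density operator $\rho_{s_{l-1}}$ on $X_l$, which satisfy
$$\sum_{s_l}F_{s_l|s_{l-1}}=\rho_{s_{l-1}}\otimes I\preceq I .$$
Consequently,
$$R_k'=\sum_{s_1,\dots,s_{k-1}}F_{s_1|s_0}\otimes\cdots\otimes F_{s_{k-1}|s_{k-2}}\otimes\rho_{s_{k-1}}.$$
Bound the last factor by $I$, and then sum over $s_{k-1},\dots,s_1$ in this order. This gives $R_k'\preceq I$. ∎

## B Proof of Upper Bounds

### B.1 Proof of Lemma 5.1

**Step 1: the Hessian of entropy.** For $P\succeq0$ and $\theta\in[0,1]$, define on all complex matrices
$$J_P(L)=\theta PL+(1-\theta)LP,\qquad \langle L,L'\rangle_P=\operatorname{Tr}\big(L^*J_P(L')\big).$$
We suppress $\theta$ in the notation. This is a positive semidefinite Hermitian form, with
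$$\|L\|_P^2=\theta\operatorname{Tr}(L^*PL)+(1-\theta)\operatorname{Tr}(LPL^*).\tag{4}$$

Now let $P\succ0$ have eigenvalues $\lambda_i$. In its eigenbasis, $J_P$ multiplies entry $(i,j)$ by $\theta\lambda_i+(1-\theta)\lambda_j$, so $J_P$ is invertible. For Hermitian $V$, the formula for the derivative of a matrix function gives
$$\frac{d^2}{ds^2}\operatorname{Tr}\big((P+sV)\ln(P+sV)\big)\Big|_{s=0}=\sum_{i,j}|V_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}=\int_0^1\|J_P^{-1}(V)\|_P^2\,d\theta .\tag{5}$$
The quotient is read as $1/\lambda_i$ when $\lambda_i=\lambda_j$. The last equality holds because the quotient equals $\int_0^1(\theta\lambda_i+(1-\theta)\lambda_j)^{-1}d\theta$.

**Step 2: an orthogonal decomposition.** Let $\Delta_k$ be the difference of the level-$k$ operators of the two combs. By (1),
$$\Delta_0=0,\qquad \operatorname{Tr}_{X_kY_k}\Delta_k=a_k\Delta_{k-1},\qquad \operatorname{Tr}_{X_kY_k}Q_k=a_kQ_{k-1}.$$
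Fix $\theta$ and define
$$L_k=J_{Q_k}^{-1}(\Delta_k),\qquad M_k=L_k-L_{k-1}\otimes I_{X_kY_k}.$$
These operators need not be Hermitian, and $L_0=0$. By (4) and the identity for $Q_k$,
$$\|L_{k-1}\otimes I\|_{Q_k}^2=a_k\|L_{k-1}\|^2_{Q_{k-1}}.$$
By the definition of $L_k$ and the identity for $\Delta_k$,
$$\langle L_{k-1}\otimes I,L_k\rangle_{Q_k}=\operatorname{Tr}\big((L_{k-1}^*\otimes I)\Delta_k\big)=a_k\operatorname{Tr}(L_{k-1}^*\Delta_{k-1})=a_k\|L_{k-1}\|^2_{Q_{k-1}}.$$
Expanding the square gives $\|M_k\|_{Q_k}^2=\|L_k\|_{Q_k}^2-a_k\|L_{k-1}\|_{Q_{k-1}}^2$. Applying (5) to both terms of $\varphi_k$, we obtain
$$H_k=\int_0^1\|M_k\|_{Q_k}^2\,d\theta\ge0.\tag{6}$$
Let $\hat M_k$ be the extension of $M_k$ to $Z_r$. The sum $\sum_k\hat M_k$ telescopes to $L_r$, so for every $\theta$,
$$\Delta=\sum_{k=1}^rJ_Q(\hat M_k).\tag{7}$$

**Step 3: the effect of one piece on a test.** Let $-\hat R\preceq G\preceq\hat R$ with $R\in\mathcal R_\kappa$. Then $G=\hat R^{1/2}S\hat R^{1/2}$ for a Hermitian $S$ with $\|S\|_{\rm op}\le1$. For any operator $M$ on $Z_k$, Cauchy–Schwarz gives
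$$|\operatorname{Tr}(G\hat MQ)|=\big|\langle\hat R^{1/2}Q^{1/2},\,S\hat R^{1/2}\hat MQ^{1/2}\rangle\big|\le\|\hat R^{1/2}Q^{1/2}\|_F\,\|\hat R^{1/2}\hat MQ^{1/2}\|_F .$$
By Lemma 4.1, the first factor is $1$, and the square of the second is
$$\operatorname{Tr}(\hat R_kMQ_kM^*)\le\kappa_k\operatorname{Tr}(MQ_kM^*).$$
We also have $|\operatorname{Tr}(GQ\hat M)|=|\operatorname{Tr}(G\hat M^*Q)|$. Using the bound for $M=M_k$ and for $M=M_k^*$ yields
$$|\langle G,J_Q(\hat M_k)\rangle|\le\sqrt{\kappa_k}\Big(\theta\sqrt{\operatorname{Tr}(M_k^*Q_kM_k)}+(1-\theta)\sqrt{\operatorname{Tr}(M_kQ_kM_k^*)}\Big)\le\sqrt{\kappa_k}\,\|M_k\|_{Q_k}.$$
The last step uses (4) and concavity of the square root.

**Step 4: summation.** By (7), we have $\langle G,\Delta\rangle\le\sum_k\sqrt{\kappa_k}\|M_k\|_{Q_k}$ for every $\theta$. Integrate over $\theta$, and apply Jensen's inequality and (6). This gives $\langle G,\Delta\rangle\le\sum_k\sqrt{\kappa_kH_k}$. Maximizing over $G\in\mathcal G_\kappa$ finishes the proof. ∎

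### B.2 Proof of Lemma 5.2

By (3), $\sum_k\kappa_k/w_k=1$. At a positive definite comb $Q$, Lemma 5.1 and Cauchy–Schwarz give
$$\|\Delta\|_\kappa^2\le\Big(\sum_k\frac{\kappa_k}{w_k}\Big)\Big(\sum_kw_kH_k\Big)=\frac{d^2}{ds^2}\varphi(Q+s\Delta)\Big|_{s=0}.$$
Hence, for positive definite combs $Q,Q'$ and $s\in[0,1]$,
$$\varphi(sQ+(1-s)Q')\le s\varphi(Q)+(1-s)\varphi(Q')-\tfrac12s(1-s)\|Q-Q'\|_\kappa^2 .$$
Mixing with $Q^\circ$ shows that positive definite combs are dense in $\mathcal Q$. Since $\varphi$ is continuous, the inequality holds on all of $\mathcal Q$. ∎

### B.3 Proof of Lemma 5.3

The operator $\rho=Q_k/A_k$ is a state. Writing $S$ for von Neumann entropy, (1) gives
$$\varphi_k(Q)=-A_k\big(S(\rho)-S(\operatorname{Tr}_{Y_k}\rho)\big).$$
By subadditivity and the Araki–Lieb inequality, the difference in parentheses lies in $[-\ln b_k,\ln b_k]$. The range of $\varphi$ is therefore at most $2\sum_kw_kA_k\ln b_k=2\Gamma\sum_k\sqrt{c_k}=2\Gamma^2$. ∎

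### B.4 Proof of Theorem 5.4

Let $0\preceq E^t\preceq\hat R^t$ with $R^t\in\mathcal R_\kappa$. By Lemma 4.1, the function $\langle\hat R^t,\cdot\rangle$ is constant on $\mathcal Q$. Replacing $G^t$ by $g_t(E^t-\hat R^t/2)$ thus changes neither the iterates nor the linearized regret.

Since $2E^t-\hat R^t\in\mathcal G_\kappa$, the new gradient has dual norm at most $1/2$. Convexity of $\ell_t$, Theorem 3.2, and Lemmas 5.2 and 5.3 give
$$\mathrm{Regret}(T)\le\frac{2\Gamma^2}\eta+\frac{\eta T}8.\tag{8}$$
Substitute $\eta=4\Gamma/\sqrt T$. The claim about $\kappa^\star$ is Lemma 4.2. ∎

### B.5 Proof of Theorem 5.5

Run FTRL with $\eta=4\varepsilon/3$ and $\ell_t(v)=|v-y_t|$. Update only in episodes where the learner's loss exceeds $2\varepsilon/3$. Every mistake causes an update, and $Q^\star$ always has loss at most $\varepsilon/3$. After $U$ updates, (8) gives
$$\frac{U\varepsilon}3\le\frac{3\Gamma^2}{2\varepsilon}+\frac{U\varepsilon}6,$$
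so $U\le9\Gamma^2/\varepsilon^2$. ∎

## C Proof of Lower Bounds

Write $N_k=A_k\kappa_k^\star$. For $k\ge2$, the definition of $\kappa^\star$ gives $\kappa_k^\star=\min\{a_k\kappa^\star_{k-1},B_{k-1}\}$ and $\kappa^\star_{k-1}\le B_{k-2}$. By Assumption 3.1,
$$\kappa_k^\star\ge2\kappa_{k-1}^\star,\qquad N_k\ge4N_{k-1}.\tag{9}$$
We also use that $\lfloor\log p\rfloor\ge\ln p/(2\ln2)$ for every $p\ge2$.

### C.1 Proof of Lemma 6.1

**Part 1.** We may assume $m\le d$. In each round $k<r$, the comb prepares $m^{-1/2}\sum_{j=0}^{m-1}|j\rangle|j\rangle$ on $Y_k\otimes\mathbb C^m$ and keeps the second register.

The experimenter stores the first register in its $m$-dimensional memory. It then chooses $(u,v)\in\mathbb Z_d\times\mathbb Z_m$, applies the isometry $|j\rangle\mapsto\omega^{vj}|j+u\bmod d\rangle$ with $\omega=e^{2\pi i/m}$, and sends the result as $X_{k+1}$. The comb now holds
$$m^{-1/2}\sum_{j=0}^{m-1}\omega^{vj}\,|j+u\bmod d\rangle|j\rangle .$$
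These $dm$ vectors form an orthonormal basis of $\mathbb C^d\otimes\mathbb C^m$. The comb measures in this basis and recovers $(u,v)$. The first input $X_1$ is sent and measured in the standard basis.

In this way the experimenter transmits, without error, any of $d(dm)^{r-1}$ *addresses* $s$. In the last round, the comb outputs a state $\rho_s$ on $Y_r$. Every table $(\rho_s)_s$ defines a comb.

Take each $\rho_s$ to be a basis state that encodes $\lfloor\log d\rfloor$ bits. For each address and bit position, consider the test that sends the address and accepts if that bit is $1$. These $d^rm^{r-1}\lfloor\log d\rfloor$ tests have memory $m$ and are shattered.

**Part 2.** For $r=1$, a classical table gives $a_1\lfloor\log b_1\rfloor\ge C/5$ shattered tests. Otherwise, write $a_k=p^{\alpha_k}$ and $b_k=p^{\beta_k}$, and view each register as a collection of $p$-dimensional qudits. Define
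$$\sigma_k=\alpha_{k+1}+\dots+\alpha_r,\qquad e_k=\min\{\beta_k,\sigma_k\},$$
$$u_1=0,\qquad u_k=\min\{u_{k-1}+\alpha_k,\ e_1+\dots+e_{k-1}\}\quad(k\ge2).$$
Then $e_r=0$, and $0\le u_k-u_{k-1}\le\alpha_k$ for $k\geq2$.

*The protocol.* In round $k$, the comb uses $e_k$ output qudits for halves of maximally entangled pairs. For $k\ge2$, the experimenter fills $u_k-u_{k-1}$ qudits of $X_k$ with halves received earlier. Enough are available because $u_k\le e_1+\dots+e_{k-1}$. Each such qudit carries two symbols of $\mathbb Z_p$, by the coding of Part 1 with $d=m=p$. Every other input qudit carries one symbol.

After receiving $X_k$, the comb therefore knows one of $A_kp^{u_k}$ addresses. It writes the table entry for that address, in the standard basis, on the remaining $\beta_k-e_k$ qudits of $Y_k$. Reading these qudits does not disturb the entangled pairs. The total number of stored symbols, each readable by one test, is
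$$n'=\sum_kA_kp^{u_k}(\beta_k-e_k).$$

*The number of addresses.* Unrolling the recursion gives
$$u_k=\min_{1\le j\le k}\big(e_1+\dots+e_{j-1}+\alpha_{j+1}+\dots+\alpha_k\big).$$
We claim that each term is at least $\log_p\kappa_k^\star$. This is immediate if $e_i=\beta_i$ for all $i<j$. Otherwise, let $i<j$ be the first index with $e_i\ne\beta_i$. Then $e_i=\sigma_i\ge\alpha_{i+1}+\dots+\alpha_k$, so the term is at least
$$\beta_1+\dots+\beta_{i-1}+\alpha_{i+1}+\dots+\alpha_k\ge\log_p\kappa_k^\star .$$
It follows that $n'\ge\sum_kN_k(\beta_k-e_k)\ge N_r$.

*The cost of the entangled pairs.* By (9), $N_k\le N_rp^{-\sigma_k}$. The numbers $\sigma_1,\dots,\sigma_{r-1}$ are distinct positive integers. Hence
$$\sum_kN_ke_k\le N_r\sum_{\sigma\ge1}\sigma2^{-\sigma}=2N_r\le2n' .$$
Therefore $\sum_kN_k\beta_k\le3n'$. Each symbol holds $\lfloor\log p\rfloor$ bits, so the number of shattered tests is at least $C/(6\ln2)\ge C/5$. ∎

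### C.2 Proof of Lemma 6.2

Use $\ell_t(v)=|v-y_t|$ with independent fair bits $y_t$. Every learner has expected loss $1/2$ in each such episode.

If $T\le n$, present $T$ distinct shattered tests. Some comb has zero loss, so the expected regret is $T/2$.

If $T>n$, present each test $q=\lfloor T/n\rfloor\ge T/(2n)$ times, and use the zero loss in the remaining episodes. Some comb predicts the majority label of every test. Its expected advantage on one test is $\frac12\mathbb E|\xi_1+\dots+\xi_q|$, where the $\xi_i$ are independent random signs. Khinchin's inequality gives $\mathbb E|\xi_1+\dots+\xi_q|\ge\sqrt{q/2}$ (Szarek, 1976). The expected regret is thus at least $\frac n2\sqrt{q/2}\ge\frac14\sqrt{nT}$. ∎

### C.3 Proof of Theorem 6.3

The lower bound follows from Lemmas 6.1 and 6.2, since $4\sqrt{2\ln2}<5$.

For the upper bound, note that $\kappa_k^\star=d^{k-1}$. By Lemmas 4.2 and 4.3, Theorem 5.4 applies with $\kappa_k=\min\{m,d\}^{k-1}$. Then $c_r=C_{d,m}$ and $c_k\ge2c_{k-1}$, so
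$$\Gamma\le\frac{\sqrt{C_{d,m}}}{1-2^{-1/2}}\le4\sqrt{C_{d,m}}.\tag{10}$$
∎

### C.4 Proof of Theorem 6.4

The lower bound follows from Lemmas 6.1 and 6.2, since $4\sqrt5<9$.

For the upper bound, apply Theorem 5.4 with $\kappa=\kappa^\star$, so that $C=\sum_kc_k$. By (9) and the definition of $h$, we have $c_k\le4^{k-r+h}c_r$. The rounds $k\le r-h$ thus contribute at most $2\sqrt{c_r}$ to $\Gamma$. There are at most $h$ other rounds, and they contribute at most $\sqrt{hC}$ by Cauchy–Schwarz. Hence $\Gamma\le(2+\sqrt h)\sqrt C$. ∎

### C.5 Proof of Theorem 6.5

The upper bound follows from Theorem 5.5 and (10).

For the lower bound, we use the classical random access codes of Ambainis et al. (2002). For $q\ge2$ and $\pi\in(\frac12,1)$, they give a randomized encoding of $q$ bits into at most $(1-\mathrm H(\pi))q+\mathcal O(\log q)$ bits, from which any one bit can be recovered with probability at least $\pi$. Here $\mathrm H$ is the binary entropy, and the implied constant is universal.

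Set $n=\lfloor\log d\rfloor$, $\pi=\frac12+2\varepsilon$ and $q=\lfloor n/(32\varepsilon^2)\rfloor$. Since $1-\mathrm H(\pi)\le16\varepsilon^2$, the first term of the code length is at most $n/2$. The condition $d^{-\gamma}\le\varepsilon\le1/8$ gives $\log d\ge3/\gamma$ and $\log q\le\log n+2\gamma(n+1)$. For a sufficiently small universal $\gamma$, the second term is therefore also at most $n/2$.

The code thus fits into $\mathbb C^d$, and its decoders are operators $0\preceq F_1,\dots,F_q\preceq I$. Consider the compact convex set
$$K=\big\{(\langle F_i,\rho\rangle-\tfrac12)_{i\le q}:\rho\text{ a state on }\mathbb C^d\big\}.$$
It realizes every sign pattern with margin $2\varepsilon$. Its support function is then at least $2\varepsilon\|\cdot\|_1$, so $K\supseteq[-2\varepsilon,2\varepsilon]^q$.

Use the construction in Part 1 of Lemma 6.1, with one test for each pair of an address and a decoder. There are $\Omega(C_{d,m}/\varepsilon^2)$ such tests. Every assignment of the values $\frac12\pm2\varepsilon$ to them is realized exactly by a comb. The adversary presents each test once, and reports whichever value is farther from the prediction. Every episode is a mistake. ∎

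### C.6 Proof of Proposition 6.6

The regularizer equals $-A_r\ln B_r$ at $Q^\circ$, and equals $0$ at a comb whose outputs are fixed pure states. Hence $D\ge r\,d^r\ln d$. It remains to show that $\mu\le d^{1-r}$.

Use the construction in Part 1 of Lemma 6.1 with $m=d$. The comb with table $(\rho_s)_s$ equals $\sum_s\Pi_s\otimes\rho_s$. Here $\Pi_s\succeq0$ is the Choi operator, on $Z_{r-1}\otimes X_r$, of the branch that decodes address $s$. There are $d^{2r-1}$ addresses and $\sum_s\operatorname{Tr}\Pi_s=d^r$. We can thus fix an address $s$ with $\operatorname{Tr}\Pi_s\le d^{1-r}$.

Let $P_\pm=|0\rangle\langle0|\pm|1\rangle\langle1|$ and $\Delta=\Pi_s\otimes P_-$. Then $\Delta$ is the difference of two combs whose tables differ only at $s$. One test $E$ separates them perfectly, so $\|\Delta\|_{\kappa^\star}\ge\langle2E-\hat R,\Delta\rangle=2$.

For $\delta\in(0,1)$, let $Q$ be $(1-\delta)$ times the midpoint of these two combs plus $\delta Q^\circ$. Put
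$$P=\frac{1-\delta}2\,\Pi_s\otimes P_+,\qquad L'=\frac2{1-\delta}\,I\otimes P_- .$$
Then $Q\succ0$, $Q\succeq P$ and $\Delta=J_P(L')$ for every $\theta$. For $L=J_Q^{-1}(\Delta)$, Cauchy–Schwarz and (4) give
$$\|L\|_Q^2=\operatorname{Tr}(L^*\Delta)=\langle L,L'\rangle_P\le\|L\|_P\|L'\|_P\le\|L\|_Q\|L'\|_P .$$
Hence $\|L\|_Q^2\le\|L'\|_P^2=4\operatorname{Tr}\Pi_s/(1-\delta)$. By (5), the second derivative of the regularizer at $Q$ in direction $\Delta$ is at most $4d^{1-r}/(1-\delta)$. Strong convexity requires it to be at least $4\mu$. Letting $\delta\to0$ gives $\mu\le d^{1-r}$. ∎
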